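# Exact Simulation with Adaptively Chosen Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner pulls $K$ arms whose laws depend on an unknown state in a finite set. It must produce an output whose law is exactly a prescribed function of that state. We determine the cost of this task for every prescribed experiment, in all states at once, up to an unavoidable square-root remainder. The cost is the expected value of a covering linear program whose demands are the log-likelihood ratios of the output. We then characterise the emulators that answer an unknown adaptive learner with exact samples from a second bandit: up to the same remainder, their pull counts are the online solutions of that program. This gives a Blackwell theorem for bandits with the optimal exchange rate. It also shows that not knowing the learner costs a factor $\Theta(\log K)$ in the worst case.

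## 1 Introduction

In active learning, sequential testing and bandit problems, a learner holds a *menu* of experiments, or arms. After each observation it decides which arm to pull next and whether to stop. The value of a menu is usually studied one task at a time. Blackwell (1953) compares sources of data for all tasks at once: one source replaces another if its observations can be turned into exact copies of the other's, without knowledge of the state. For adaptive sampling this raises two questions. How many pulls does it take to produce an output with a prescribed law in every state? And at what rate can one menu stand in for another, in front of a learner that chooses its arms on the fly?

Exactness matters here. With finitely many states, a bounded number of pulls identifies the state with probability 0.99, after which anything can be simulated to within 0.01 in total variation. An exact simulation also preserves arbitrarily small error probabilities. To our knowledge, earlier answers require a single arm or two states. We answer both questions for any finite number of arms and states.

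**Our contribution.** We give a formula for the cost of an arbitrary target experiment (Theorems 1 and 3). The target need not consist of independent observations, and our constants do not depend on it. The formula involves the whole distribution of the target's log-likelihood ratios. With $m$ states it can exceed the usual Kullback–Leibler (KL) lower bound by a factor $m-1$, even with one arm.

We then show that emulating a menu for an unknown learner is equivalent to online fractional covering (Theorem 6). Two consequences follow. The exchange rate between menus is a ratio of divergences averaged over a worst-case *mixture* of alternative states (Theorem 10). And a single emulator is within a factor $O(\log K)$ of the best simulator tailored to each learner, which is the best possible order (Theorem 11).

**Related work.** For fixed sample sizes, large-sample Blackwell dominance is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). Greenshtein (1996) studies the comparison of sequential experiments. For two states, Morris and Strack (2019) compute the cost of generating an experiment by stopping a diffusion. Also for two states, Wang and Wilde (2019) obtain KL conversion rates between channels with classical inputs, allowing a vanishing error in one state.

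The closest work is Li and Liu (2026), who rank two single experiments under sequential sampling. Their Theorem 2 reproduces exactly, from one experiment, any terminal experiment generated by another, at a cost governed by ratios of KL divergences. We treat a choice of arms on both sides, arbitrary targets, and queries that must be answered online. Exact simulation from a random number of samples is also the subject of Bernoulli factories (Keane and O'Brien, 1994).

Our linear program has the form used by Chernoff (1959) and Graves and Lai (1997). Hsu and Wang (2024) find the error exponent region of active testing. The standard lower bound technique compares expected log-likelihood ratios (Kaufmann et al., 2016). It is not sharp for identification problems with several correct answers (Degenne and Koolen, 2019; Garivier and Kaufmann, 2021). Degenne and Koolen obtain the sharp constant by using a separate minimax mixture of alternatives for each answer, and Theorem 1 extends that technique to arbitrary output laws. Second-order terms in sequential testing are studied by Dragalin et al. (2000) and Peng and Cheng (2026).

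## 2 Notations

The state $\theta$ lies in a set $\Theta$ of size $m\ge2$. The *source* menu has $K$ arms. In state $\theta$, arm $a$ returns independent samples with a known positive density $p_{\theta,a}$. All sample spaces are standard Borel. Let $d_a(\theta,\lambda)$ be the KL divergence from $p_{\theta,a}$ to $p_{\lambda,a}$, and let $d_{\min}$ be its least positive value. We assume that each $\log(p_{\theta,a}/p_{\lambda,a})$ has a finite second moment under $\theta$, and that the source identifies the state:
$$\gamma:=\min_{\theta\ne\lambda}\sum_a d_a(\theta,\lambda)>0 .$$
The moment condition holds for Gaussian arms and for fully supported arms on finite alphabets. A *sweep* is one pull of every arm.

**Strategies and simulators.** A strategy chooses arms using past observations and private randomness. It stops after $\tau$ pulls, with $\tau$ almost surely finite in every state, and outputs $Y$. Let $N_a$ be its number of pulls of arm $a$.

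A *target experiment* is a family $Q=(Q_\theta)$ of laws with positive densities $q_\theta$. Positivity loses no generality, since the output laws of any strategy are mutually absolutely continuous. A strategy *simulates* $Q$ if $Y\sim Q_\theta$ in every state $\theta$. We write
$$L_{\theta\lambda}(y)=\log\frac{q_\theta(y)}{q_\lambda(y)},\qquad L_\theta=(L_{\theta\lambda})_{\lambda\neq\theta},\qquad \ell_\theta(y)=\max_{\lambda\ne\theta}L_{\theta\lambda}(y)_+ .$$

**Costs.** A pull of arm $a$ costs $c_{\theta,a}\ge0$ in state $\theta$, so a strategy pays $\mathrm{cost}=\sum_a c_{\theta,a}N_a$. Costs are not observed. Unit costs give sample complexity, and suboptimality gaps give regret. The *price* of a demand $z\in\mathbb R^{\Theta\setminus\{\theta\}}$ is
$$\varphi_\theta(z)=\min\Big\{\sum_a c_{\theta,a}n_a\ :\ n\ge0,\ \ \sum_a n_a d_a(\theta,\lambda)\ge z_\lambda\ \text{ for all }\lambda\ne\theta\Big\}.$$
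This function is convex. It is Lipschitz because a sweep adds at least $\gamma$ to every constraint. For unit costs, linear programming duality gives
$$\varphi_\theta(z)=\max_{\xi}\frac{\big(\sum_\lambda \xi_\lambda z_\lambda\big)_+}{\max_a\sum_\lambda\xi_\lambda d_a(\theta,\lambda)},\tag{1}$$
where $\xi$ ranges over probability distributions on $\Theta\setminus\{\theta\}$. Our central quantity is
$$\Phi_\theta(Q)=\mathbb E_{Y\sim Q_\theta}\big[\varphi_\theta(L_\theta(Y))\big].$$
The letter $C$ denotes a constant that may change from line to line. It depends only on the source, the costs and, when there is one, the target menu.

**Likelihood ratios.** Let $Z_{\theta\lambda}$ be the log-likelihood ratio of the source observations collected so far. For $f\ge0$ determined at a stopping time that is almost surely finite in both states, Wald's likelihood ratio identity and Ville's inequality read
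$$\mathbb E_\lambda[f]=\mathbb E_\theta[fe^{-Z_{\theta\lambda}}],\qquad \mathbb P_\theta(Z_{\theta\lambda}\le-\beta\text{ at some time})\le e^{-\beta}.\tag{2}$$
Under $\theta$, the process $M_{\theta\lambda}=Z_{\theta\lambda}-\sum_aN_ad_a(\theta,\lambda)$ is a martingale. Doob's $L^2$ inequality gives
$$\mathbb E_\theta\sup_{t\le\tau}|M_{\theta\lambda}(t)|\le C\Big(\sum_{a:\,d_a(\theta,\lambda)>0}\mathbb E_\theta N_a\Big)^{1/2}.\tag{3}$$

## 3 Lower Bound

For any simulator of $Q$, identity (2) gives
$$\mathbb E_\theta\, e^{L_{\theta\lambda}(Y)-Z_{\theta\lambda}}=\mathbb E_\lambda\frac{q_\theta(Y)}{q_\lambda(Y)}=1.\tag{4}$$
When $\mathbb E_\theta\tau<\infty$, Jensen's inequality turns this into the classical bound
$$\sum_a\mathbb E_\theta[N_a]\,d_a(\theta,\lambda)\ge \mathrm{KL}(Q_\theta\|Q_\lambda).\tag{5}$$
So the expected cost is at least $\varphi_\theta(\mathbb E_\theta L_\theta(Y))$. We show that the expectation can be moved outside the convex function $\varphi_\theta$.

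**Theorem 1.** *If a simulator of $Q$ has expected cost $x$ in state $\theta$, then $\Phi_\theta(Q)\le x+C(1+\sqrt x)$. In particular, when $\Phi_\theta(Q)$ is finite,*
$$x\ \ge\ \Phi_\theta(Q)-C\big(1+\sqrt{\Phi_\theta(Q)}\big).$$

The theorem follows by taking expectations in the next lemma, which is proved in Appendix A.

**Lemma 2.** *If $x<\infty$, there is a random variable $W\ge0$ with $\mathbb E_\theta W\le C(1+\sqrt x)$ such that $\mathrm{cost}\ge\varphi_\theta(L_\theta(Y))-W$ almost surely under $\theta$.*

In the terms of (1), the classical bound uses one mixture $\xi$ of alternatives, while Lemma 2 uses a different mixture for each output. To match it, a simulator should choose its output first and then collect the evidence which that output requires.

## 4 Simulating an Experiment

**Theorem 3.** *Every target $Q$ has a simulator which satisfies, in all states $\theta$ simultaneously,*
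$$\mathbb E_\theta[\mathrm{cost}]\ \le\ \Phi_\theta(Q)+C\Big(1+\sqrt{\mathbb E_{Q_\theta}\ell_\theta(Y)}\Big).$$

If all costs are positive, then $\ell_\theta\le C\varphi_\theta(L_\theta)$. The optimal cost is then $\Phi_\theta(Q)\pm C(1+\sqrt{\Phi_\theta(Q)})$, uniformly over all targets.

The simulator is a rejection sampler. It guesses a state, draws an output from the guessed law, and tests the guess with an accuracy that depends on the output. Wrong guesses sometimes pass the test, so we thin the proposals to cancel their effect exactly.

### 4.1 Verification

Fix a guess $j\in\Theta$ and an output $y$, and let $\beta=\log(3m)$. Let $n$ be the lexicographically smallest optimal solution of the program $\varphi_j(L_j(y))$. Form a list with $\lceil n_a\rceil$ copies of each arm $a$.

The test $\mathrm{Verify}(j,y)$ uses fresh samples, in stages $r=1,2,\dots$ Stage $r$ makes one sweep and then pulls the next $r$ entries of the list, or as many as remain. The sweeps are square-root forced exploration, as in Garivier and Kaufmann (2016). After each stage the test

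- *rejects* if $Z_{j\lambda}\le-\beta$ for some $\lambda\ne j$;
- *accepts* if $Z_{j\lambda}\ge\beta+L_{j\lambda}(y)_+$ for all $\lambda\neq j$;
- continues otherwise.

Let $\alpha_\theta(j,y)$ be its acceptance probability in state $\theta$.

**Lemma 4.** *The test stops almost surely in every state. Moreover:*

1. *In a state $\theta\ne j$, we have $\alpha_\theta(j,y)\le \frac1{3m}\frac{q_\theta(y)}{q_j(y)}$, and the expected cost is at most $C$.*
2. *In state $j$, we have $\alpha_j(j,y)\ge\frac23$, and the expected cost is at most $\alpha_j(j,y)\,\varphi_j(L_j(y))+C(1+\sqrt{\ell_j(y)})$.*

The proof is in Appendix B. The factor $\alpha_j(j,y)$ in the second part expresses that rejections happen early. It is the reason why restarts do not affect the leading term.

### 4.2 Balancing

**Lemma 5.** *Let $\varepsilon\le1/3$. Let $G$ be a nonnegative $m\times m$ matrix with diagonal entries in $[1-\varepsilon,1]$ and off-diagonal row sums at most $\varepsilon$. Then $Gu=(1-\varepsilon)\mathbf 1$ has a unique solution, and it lies in $[0,1]^m$.*

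*Proof.* The solutions are the fixed points of
$$u\mapsto\Big(\big(1-\varepsilon-\textstyle\sum_{j\ne\theta}G_{\theta j}u_j\big)\big/G_{\theta\theta}\Big)_{\theta\in\Theta}.$$
This map preserves $[0,1]^m$ and contracts the supremum norm by a factor $\varepsilon/(1-\varepsilon)\le1/2$. ∎

By Lemma 4, the matrix $G_{\theta j}(y)=\alpha_\theta(j,y)q_j(y)/q_\theta(y)$ satisfies these conditions with $\varepsilon=1/3$. Let $u(y)$ be the solution. It is a measurable function of $y$ determined by the known model.

> **Algorithm 1: Propose-and-Verify.** Repeat the following round independently.
> 1. Draw $J$ uniformly from $\Theta$, then draw $y\sim Q_J$.
> 2. With probability $u_J(y)$, run $\mathrm{Verify}(J,y)$.
> 3. If the test was run and accepted, output $y$ and stop.

*Proof of Theorem 3.* In state $\theta$, one round outputs $y$ with sub-probability density
$$\frac1m\sum_jq_j(y)u_j(y)\alpha_\theta(j,y)=\frac{q_\theta(y)}m\big(G(y)u(y)\big)_\theta=\frac{2}{3m}\,q_\theta(y).$$
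So each round succeeds with probability $2/(3m)$, and the final output has law $Q_\theta$.

The expected total cost is $3m/2$ times that of one round. By Lemma 4, it is at most
$$\frac32\,\mathbb E_{Y\sim Q_\theta}\Big[u_\theta(Y)\,\alpha_\theta(\theta,Y)\,\varphi_\theta(L_\theta(Y))+C\big(1+\sqrt{\ell_\theta(Y)}\big)\Big]+\frac32(m-1)C.$$
Finally, $u_\theta(y)\alpha_\theta(\theta,y)=G_{\theta\theta}u_\theta\le(Gu)_\theta=2/3$. Jensen's inequality bounds the square-root term. ∎

## 5 Emulating a Menu

We now fix a finite *target menu*. Its arms $b$ have laws $Q_{\theta,b}$ with positive densities $q_{\theta,b}$, square-integrable log-likelihood ratios $L^b_{\theta\lambda}$, and divergences $d'_b(\theta,\lambda)$. Costs are unit from here on.

An *emulator* receives queries $b_1,b_2,\dots$ one at a time. After query $b_t$ it makes source pulls, finitely many in expectation, and replies $Y_t$. For every state $\theta$ and every fixed query sequence, the replies must be independent with laws $Q_{\theta,b_t}$.

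A *user* is a strategy for the target menu, and $\sigma$ denotes its number of queries. The event that a user starts with the queries $b_{1:t}$ depends only on its private randomness and on $Y_{1:t-1}$. On that event the emulator behaves as it does on the fixed sequence $b_{1:t}$. Hence every user's transcript has the same law as with the real target menu.

**Definition (Covering rule).** A *covering rule at $\theta$* maps each query sequence $b_{1:t}$ to a vector $n_\theta(b_{1:t})\in\mathbb R_+^K$. It is zero on the empty sequence, does not decrease when a query is appended, and satisfies
$$\sum_a n_{\theta,a}(b_{1:t})\,d_a(\theta,\lambda)\ \ge\ \sum_{s\le t}d'_{b_s}(\theta,\lambda)\qquad\text{for all }\lambda\ne\theta.$$

A covering rule is deterministic and is designed with knowledge of the state. Covering rules nevertheless describe what emulators can do.

**Theorem 6.**

1. *For any emulator and any $\theta$, the expected pull counts in state $\theta$ on fixed query sequences form a covering rule at $\theta$.*
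2. *Given one covering rule $n_\theta$ for each state, there is an emulator such that, for every user, state $\theta$ and arm $a$,*
$$\mathbb E_\theta N_a\ \le\ \mathbb E_\theta\big[n_{\theta,a}(b_{1:\sigma})\big]+C\big(1+\sqrt{\mathbb E_\theta\sigma}\big).$$

The first part is (5). The next two subsections prove the second.

### 5.1 The Surplus Emulator

Running Algorithm 1 once per query would pay its remainder every time and would discard leftover evidence. We keep that evidence instead. The *surplus* of $j$ over $\lambda$ is the evidence collected minus the evidence handed out:
$$S_{j\lambda}=Z_{j\lambda}-\sum_{s\text{ answered}}L^{b_s}_{j\lambda}(Y_s).$$
The three lemmas of this section are proved in Appendix C. The first regularises the rules.

**Lemma 7.** *Any covering rule can be replaced by an integer-valued one whose increments are at most $C$ and which exceeds the original by at most $1$ in each coordinate.*

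Make this replacement, and put $\Delta_{j,t}=n_j(b_{1:t})-n_j(b_{1:t-1})$. Set $\varepsilon_t=1/(3t^2)$ and $\beta_t=\log(m/\varepsilon_t)$. During query $t$, we say that $j$ *leads* if $S_{j\lambda}\ge\beta_t$ for all $\lambda\ne j$. At most one state leads, since $S_{j\lambda}=-S_{\lambda j}$.

> **Algorithm 2: Surplus Emulator.** On query $b_t=b$:
> 1. Sweep until some state leads, and call it $J_t$.
> 2. Draw a candidate $y_t\sim Q_{J_t,b}$.
> 3. Sweep until either $S_{J_t\lambda}\ge\beta_t+L^b_{J_t\lambda}(y_t)_+$ for all $\lambda\neq J_t$ (*pass*), or another state leads (*fail*).
> 4. After a pass, set $Y_t=y_t$ with probability $u_{J_t}(y_t)$, defined below. In all other cases *fall back*: generate $Y_t$ by Algorithm 1 for the target $(Q_{\theta,b})_\theta$, using fresh pulls.
> 5. Make the *scheduled* pulls $\Delta_{J_t,t}$ and reply $Y_t$.

Steps 1 and 3 make no sweep if their condition already holds. Both end almost surely, because in state $\theta$ repeated sweeps drive every $S_{\theta\lambda}$ to $+\infty$.

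**Exactness.** Fix the queries. Suppose by induction that the emulator has been defined for the first $t-1$ of them, and that $H=Y_{1:t-1}$ has the required law in every state. Let $\nu_\theta(\cdot\mid H)$ be the conditional law, in state $\theta$, of the surplus array at the start of query $t$.

**Lemma 8.** *For almost every $H$ and all $\theta\neq\lambda$, we have $\nu_\lambda(ds\mid H)=e^{-s_{\theta\lambda}}\,\nu_\theta(ds\mid H)$.*

Fix such an $H$; on the exceptional null set take $u=0$. Consider the conditional experiment that reveals the starting surplus and then a sequence of fresh sweeps. By Lemma 8, the running surplus is its log-likelihood ratio. So (2) holds given $H$, with $S$ in place of $Z$.

Let $E_{j,y}$ be the event of this experiment that step 1 selects $j$ and that step 3 passes if the candidate is $y$. For $\theta\ne j$, the identity in (2) gives
$$\mathbb P_\theta(E_{j,y}\mid H)\le\frac{\varepsilon_t}m\,\frac{q_{\theta,b}(y)}{q_{j,b}(y)}.$$
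By the inequality in (2), the conditional probability under $\theta$ that another state ever leads along these sweeps is at most $\varepsilon_t$. Therefore
$$\mathbb P_\theta(E_{\theta,y}\mid H)\ge1-\varepsilon_t,\qquad \mathbb P_\theta(J_t\ne\theta\mid H)\le\varepsilon_t.\tag{6}$$

Lemma 5 thus applies to $G_{\theta j}=\mathbb P_\theta(E_{j,y}\mid H)\,q_{j,b}(y)/q_{\theta,b}(y)$ with $\varepsilon=\varepsilon_t$. We take its solution as $u(y)$ in step 4. It depends only on the queries, $H$ and $y$.

Given $H$, the candidate is kept with sub-probability density
$$\sum_j q_{j,b}(y)\,u_j(y)\,\mathbb P_\theta(E_{j,y}\mid H)=(1-\varepsilon_t)\,q_{\theta,b}(y).$$
The fallback occurs with the remaining probability $\varepsilon_t$ and also produces $Q_{\theta,b}$. So $Y_t\sim Q_{\theta,b}$ given $H$, which completes the induction.

### 5.2 Sample Complexity

Fix a state $\theta$ and a user with $\mathbb E_\theta\sigma<\infty$. There are three kinds of pulls.

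**Scheduled pulls.** Let $F$ be the number of queries with $J_t\ne\theta$. Summing (6) over the query sequences that the user may issue gives $\mathbb E_\theta F\le\sum_t\varepsilon_t\le1$. After any $t$ queries, the scheduled pulls of arm $a$ are within $CF$ of $n_{\theta,a}(b_{1:t})$.

**Fallback pulls.** Query $t$ falls back with probability at most $\varepsilon_t$. By Theorem 3, a fallback takes at most $C$ pulls in expectation. The expected total is at most $C$.

**Sweeps.** The scheduled pulls replace, on average, the evidence handed out. Sweeps only have to absorb the fluctuations.

**Lemma 9.** *The total number $U$ of sweeps in steps 1 and 3 satisfies $\mathbb E_\theta U\le C(1+\sqrt{\mathbb E_\theta\sigma})$.*

Adding the three contributions proves Theorem 6. ∎

### 5.3 Consequences for the Comparison of Menus

Define the *exchange rate* in state $\theta$ by
$$R_\theta=\max_b\varphi_\theta\big(d'_b(\theta,\cdot)\big)=\max_{\xi}\ \frac{\max_b\sum_\lambda\xi_\lambda d'_b(\theta,\lambda)}{\max_a\sum_\lambda\xi_\lambda d_a(\theta,\lambda)},$$
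where the second equality is (1).

**Theorem 10.** *One emulator satisfies $\mathbb E_\theta\tau\le R_\theta\,\mathbb E_\theta\sigma+C(1+\sqrt{\mathbb E_\theta\sigma})$ for all users and states. In no state can $R_\theta$ be lowered. Moreover, for $r>0$ the following are equivalent.*

1. *For every state $\theta$ and target arm $b$, some distribution $w$ on the source arms satisfies $r\sum_aw_ad_a(\theta,\lambda)\ge d'_b(\theta,\lambda)$ for all $\lambda$.*
2. *Some emulator satisfies $\mathbb E_\theta\tau\le r\,\mathbb E_\theta\sigma+C(1+\sqrt{\mathbb E_\theta\sigma})$ for all users and states.*
3. *For each $\eta>0$ there is $C_\eta$ with the following property. For every loss function on $\Theta$ and a finite decision set, and every strategy on the target, some strategy on the source has, in every state $\theta$, no larger expected loss and $\mathbb E_\theta\tau\le(r+\eta)\mathbb E_\theta\sigma+C_\eta$.*

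The rate $R_\theta$ concerns the worst user. For a given user, let $\mathrm{OPT}_\theta$ be the infimum of $\mathbb E_\theta\tau$ over all simulators of its transcript. These simulators know the user and need not work online.

**Theorem 11.** *There is an absolute constant $C_0$ such that any two menus admit an emulator with*
$$\mathbb E_\theta\tau\le C_0\log(2K)\,\mathrm{OPT}_\theta+C\big(1+\sqrt{\mathbb E_\theta\sigma}\big)$$
*for all users and states. Conversely, for each $K$ there are two menus and a state $\theta$ with the following property. For every emulator and every $n\ge1$, some sequence of $Kn$ queries has $\mathrm{OPT}_\theta\le n+C\sqrt n$ and $\mathbb E_\theta\tau\ge n\sum_{k=1}^K1/k$.*

Both theorems are proved in Appendix D.

## 6 Simpler Formulas Fail

We use two menus on $\Theta=\{0,1,\dots,k\}$, with $k\ge2$. The *search* menu has arms $a=1,\dots,k$ with laws $\mathcal N(\sqrt2\,\mathbf 1\{\theta=a\},1)$. The *simplex* menu has one arm with law $\mathcal N(\mu_\theta,I)$, where $\|\mu_\theta-\mu_\lambda\|^2=2$ for all $\theta\ne\lambda$.

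**Pairs of states do not suffice.** In both menus, the best arm for any pair of states has divergence $1$. Yet emulating the simplex menu with the search menu has rate $R_0=k$, attained by the uniform mixture $\xi$.

**The KL bound is not the cost.** Take the simplex source, for which $\varphi_\theta(z)=\max_\lambda(z_\lambda)_+$. Let the target be uniform on $\{1,\dots,k\}$ in state $0$. In state $\lambda\geq1$, let it equal $\lambda$ with probability $e^{-n}/k$, and otherwise be uniform on the other values. Then $L_{0\lambda}(y)$ equals $n$ for $y=\lambda$ and is nonpositive otherwise. Hence $\Phi_0=n$, and the optimal cost is $n\pm O(\sqrt n)$. But $\mathrm{KL}(Q_0\|Q_\lambda)\le n/k$, so (5) gives at most $n/(m-1)$.

**The remainder is necessary.** The square-root terms in Theorems 1, 3 and 6 cannot be reduced in order. The proof is in Appendix D.

**Proposition 12.** *Take the simplex source with $k=2$.*

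1. *The target made of $n$ source pulls can be simulated at cost $n$, while $\Phi_0\ge n+\sqrt{n/\pi}$.*
2. *Let the target be $n$ pulls of the arm $\mathcal N(\sqrt2\,\mathbf 1\{\theta\neq0\},1)$. Then $\Phi_0\le n+1$, and one pull per query is a covering rule. Yet every simulator has $\mathbb E_0\tau\ge n+\sqrt{n/\pi}-O(n^{1/4})$.*

## 7 Conclusion

One covering program determines both the cost of an arbitrary experiment and the possible ways of emulating one bandit with another. Several questions remain.

- The state space is finite, and our constants depend on it. Continuous bandit models need a replacement for the linear system of Lemma 5.
- We count samples and make no claim about running time. The weights $u$ are defined through exact acceptance probabilities, which may be expensive to compute.
- Any source arm can be pulled at any time. If the source is a Markov decision process, the covering program should acquire navigation constraints.

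## Appendix A. Lower Bound Proof

We prove Lemma 2. Call arm $a$ *free* if $c_{\theta,a}=0$. Call $\lambda\ne\theta$ *hidden* if $d_a(\theta,\lambda)=0$ for every free arm. At the stopping time, set
$$W_0=\sum_{\lambda\text{ hidden}}\Big((L_{\theta\lambda}(Y)-Z_{\theta\lambda})_++|M_{\theta\lambda}|\Big).$$
Since $z_+\le e^z$, identity (4) gives
$$\mathbb E_\theta(L_{\theta\lambda}(Y)-Z_{\theta\lambda})_+\le1.\tag{7}$$
For hidden $\lambda$, all the arms counted in (3) have positive cost, so $\mathbb E_\theta|M_{\theta\lambda}|\le C\sqrt x$. Thus $\mathbb E_\theta W_0\le C(1+\sqrt x)$.

Let $n_a=N_a+W_0/\gamma$. For hidden $\lambda$,
$$\sum_an_ad_a(\theta,\lambda)\ge Z_{\theta\lambda}-M_{\theta\lambda}+W_0\ge L_{\theta\lambda}(Y).$$
The other constraints can be met at no cost by increasing $n$ on free arms. Hence $\varphi_\theta(L_\theta(Y))\le\mathrm{cost}+W$ with $W=W_0\sum_ac_{\theta,a}/\gamma$. ∎

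## Appendix B. Analysis of the Verification Test

We prove Lemma 4. Write $\ell=\ell_j(y)$, and let $T$ be the number of stages.

**Length of the list.** Truncating each $n_a$ at $\ell/d_{\min}$ preserves feasibility. Indeed, a constraint in which a truncated arm has a positive coefficient is met by that arm alone, and the other constraints are unchanged. Truncation does not increase the cost, so the lexicographically smallest optimum has $n_a\le\ell/d_{\min}$. The list therefore has length $B\le C(1+\ell)$. It is exhausted after $r_0=\lceil\sqrt{2B}\rceil$ stages.

**A Hellinger bound.** Let $\rho=\max_{\theta\ne\lambda}\prod_a\int\sqrt{p_{\theta,a}p_{\lambda,a}}$. We have $\rho<1$ because $\gamma>0$. The schedule of pulls is deterministic, so we may define $Z_{j\lambda}(r)$ after $r$ stages regardless of stopping. These stages contain $r$ sweeps, which gives
$$\mathbb E_\lambda e^{Z_{j\lambda}(r)/2}=\mathbb E_je^{-Z_{j\lambda}(r)/2}\le\rho^r.\tag{8}$$

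**Wrong guess.** Let $\theta\ne j$. By (8),
$$\mathbb P_\theta(T>r)\le\mathbb P_\theta(Z_{j\theta}(r)>-\beta)\le e^{\beta/2}\rho^r.$$
Stage $r$ has at most $K+r$ pulls. So the test stops almost surely, and its expected cost is at most $C$.

**Number of stages for the right guess.** Work in state $j$. For $r\ge r_0$, feasibility of $n$ gives
$$Z_{j\lambda}(r)\ge L_{j\lambda}(y)_++\gamma r+M_{j\lambda}(r).$$
If the test continues after such a stage, some $\lambda$ has $Z_{j\lambda}(r)<L_{j\lambda}(y)_++\beta$, and so $\gamma r<\beta+|M_{j\lambda}(r)|$. For any integer $k\geq1$ it follows that
$$T\wedge k\le r_0+2+\gamma^{-1}\Big(\beta+\sum_{\lambda\neq j}\max_{r\le T\wedge k}|M_{j\lambda}(r)|\Big).$$
These stages contain at most $B+K(T\wedge k)$ pulls. By (3), the finite number $x_k=\mathbb E_j[T\wedge k]$ satisfies $x_k\le C(1+\sqrt B+\sqrt{x_k})$. Solving this inequality and letting $k\to\infty$ gives $\mathbb E_jT\le C(1+\sqrt\ell)$.

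**Acceptance probabilities.** The test stops almost surely in every state, so (2) applies. It gives $\alpha_\theta(j,y)\le e^{-\beta-L_{j\theta}(y)}$ for $\theta\ne j$, and $1-\alpha_j(j,y)\le me^{-\beta}=1/3$.

**Cost for the right guess.** The sweeps cost at most $CT$. On acceptance, the pulls from the list cost at most $\varphi_j(L_j(y))+C$. On rejection at stage $r$ they cost at most $Cr^2$, and by (8) this event has probability at most $m\rho^r$. The expected cost is therefore at most
$$C\,\mathbb E_jT+\alpha_j(j,y)\,\varphi_j(L_j(y))+C+C\sum_{r\geq1}r^2\rho^r,$$
which is the claimed bound. ∎

## Appendix C. Analysis of the Emulator

### C.1 Proof of Lemma 7

Let $D$ be the largest target divergence, and write $n(t)$ for the rule along a query sequence. Define $\tilde n(0)=0$ and
$$\tilde n_a(t)=\min\{n_a(t),\ \tilde n_a(t-1)+D/d_{\min}\}.$$
This sequence is nondecreasing. We check the constraint for $\lambda$ by induction on $t$. If some arm with $d_a(\theta,\lambda)>0$ increases by $D/d_{\min}$, the left side of the constraint grows by at least $D$, which covers the new demand. Otherwise $\tilde n_a(t)=n_a(t)$ for all such arms, and the constraint holds because $n$ satisfies it. The rule $\lceil\tilde n\rceil$ has the required properties. ∎

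### C.2 Proof of Lemma 8

Put $\Lambda(H)=\sum_{s<t}L^{b_s}_{\theta\lambda}(Y_s)$. By the induction hypothesis, $e^{-\Lambda}$ is the density of the law of $H$ under $\lambda$ with respect to its law under $\theta$. Since $Z_{\theta\lambda}=\Lambda(H)+S_{\theta\lambda}$, identity (2) gives, for all measurable $f,g\ge0$,
$$\mathbb E_\lambda[f(H)g(S)]=\mathbb E_\theta\big[f(H)e^{-\Lambda(H)}g(S)e^{-S_{\theta\lambda}}\big]=\mathbb E_\lambda\Big[f(H)\int g(s)e^{-s_{\theta\lambda}}\,\nu_\theta(ds\mid H)\Big].$$
The claim follows from the almost sure uniqueness of regular conditional laws. The laws of $H$ in the different states are equivalent, so one null set serves for all pairs. ∎

### C.3 Proof of Lemma 9

Define
$$M'_\lambda(t)=\sum_{s\le t}\big(L^{b_s}_{\theta\lambda}(Y_s)-d'_{b_s}(\theta,\lambda)\big),\qquad V=\max_{t\le\sigma}\ \mathbf 1\{J_t=\theta\}\max_{\lambda\neq\theta} L^{b_t}_{\theta\lambda}(y_t)_+ ,$$
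with $V=0$ if $\sigma=0$. By exactness, $M'_\lambda$ is a martingale in the user's filtration, so $\mathbb E_\theta\sup_{t\le\sigma}|M'_\lambda(t)|\le C\sqrt{\mathbb E_\theta\sigma}$. Given the past and $J_t=\theta$, the candidate $y_t$ has law $Q_{\theta,b_t}$. Bounding $V^2$ by a sum over $t$ gives $\mathbb E_\theta V\le C\sqrt{\mathbb E_\theta\sigma}$.

Consider the moment just before the $i$-th sweep counted by $U$, and suppose that it occurs during query $t$. The scheduled pulls cover the demand of the first $t-1$ queries up to an error $CF$. The earlier sweeps add at least $\gamma(i-1)$ to $\sum_aN_ad_a(\theta,\lambda)$, and fallback pulls can only add more. So for every $\lambda\ne\theta$,
$$S_{\theta\lambda}\ge\gamma(i-1)-CF-|M_{\theta\lambda}|-|M'_\lambda(t-1)|.$$

On the other hand, some $\lambda$ has $S_{\theta\lambda}<\beta_t+V$ at that moment. In step 1, and in step 3 with $J_t\ne\theta$, this holds because $\theta$ does not lead. In step 3 with $J_t=\theta$, it holds because the pass condition is not met.

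Fix $k\geq1$ and take $i=U\wedge k$; there is nothing to prove if $U=0$. We obtain
$$\gamma(U\wedge k)\le\gamma+\beta_{\sigma\vee1}+V+CF+\sum_{\lambda\ne\theta}\Big(\sup|M_{\theta\lambda}|+\sup_{t\le\sigma}|M'_\lambda(t)|\Big),$$
where the first supremum runs until the $k$-th sweep or the end of the interaction, whichever comes first.

The user and the emulator together form a strategy on the source. Up to that time it makes at most $Kx_k+C(1+\mathbb E_\theta\sigma)$ pulls in expectation, where $x_k=\mathbb E_\theta[U\wedge k]$. Using (3), $\beta_t\le C\sqrt t$ and $\mathbb E_\theta F\le1$, we get
$$x_k\le C\big(1+\sqrt{\mathbb E_\theta\sigma}+\sqrt{x_k}\big).$$
Solving for $x_k$ and letting $k\to\infty$ proves the lemma. ∎

## Appendix D. Comparison and Sharpness Proofs

### D.1 Proof of Theorem 10

Let $n^*_\theta(b)$ attain $\varphi_\theta(d'_b(\theta,\cdot))$. Then $\sum_{s\le t}n^*_\theta(b_s)$ is a covering rule of total mass at most $R_\theta t$, and Theorem 6 gives the emulator. Conversely, query an arm attaining $R_\theta$ exactly $n$ times. By (5), every emulator has $\mathbb E_\theta\tau\ge nR_\theta$.

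Statement 1 says that $R_\theta\le r$ for all $\theta$, so it implies statement 2. Statement 2 implies statement 3, by running the target strategy as a user and bounding $C\sqrt x\le\eta x+C^2/(4\eta)$.

Assume statement 3, and fix $\theta$, $b$ and $\eta$. Consider the question "is the state $\theta$?" with the 0–1 loss. On the target, pull $b$ exactly $n$ times. Answer yes if the log-likelihood ratio of $\theta$ against every $\lambda$ is at least $n(d'_b(\theta,\lambda)-\eta)$.

By the law of large numbers, the probability $p_n$ of answering yes under $\theta$ tends to $1$. By a change of measure, that probability under $\lambda$ is at most $e^{-n(d'_b(\theta,\lambda)-\eta)_+}$. The source strategy given by statement 3 does at least as well in every state. Apply (5) to its binary output, together with $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\ge p\log(1/p')-\log2$. This yields
$$\sum_a\mathbb E_\theta[N_a]\,d_a(\theta,\lambda)\ge p_n\,n\,(d'_b(\theta,\lambda)-\eta)_+-\log2,\qquad \sum_a\mathbb E_\theta N_a\le(r+\eta)n+C_\eta .$$
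Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. Continuity of $\varphi_\theta$ gives $\varphi_\theta(d'_b(\theta,\cdot))\le r$, which is statement 1. ∎

### D.2 Proof of Theorem 11

For a user with $\mathbb E_\theta\sigma<\infty$, let $z=\sum_{s\le\sigma}d'_{b_s}(\theta,\cdot)$. The log-likelihood ratio vector of its transcript is $z+M'(\sigma)$, with $M'$ as in Appendix C.3. Since $\varphi_\theta$ is Lipschitz, Theorems 1 and 3 give
$$\big|\mathrm{OPT}_\theta-\mathbb E_\theta\varphi_\theta(z)\big|\le C\big(1+\sqrt{\mathbb E_\theta\sigma}\big).\tag{9}$$

We use the following result of Buchbinder and Naor (2009). Suppose that covering constraints with nonnegative coefficients on $K$ nonnegative variables arrive one at a time. There is a deterministic algorithm that never decreases a variable, keeps all constraints satisfied, and has cost at most $C_0\log(2K)$ times the optimum for the constraints seen so far.

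After each query, give this algorithm the $m-1$ updated constraints at $\theta$. The result is a covering rule whose total mass at time $\sigma$ is at most $C_0\log(2K)\varphi_\theta(z)$. Theorem 6 and (9) give the upper bound.

For the converse we embed the standard nested-sets adversary of online covering. Let $\Theta$ consist of all subsets of $\{1,\dots,K\}$, and take $\theta=\emptyset$. In state $\lambda$, source arm $a$ has law $\mathcal N(\sqrt2\,\mathbf 1\{a\in\lambda\},1)$. The target has one arm for each nonempty set $A$, with law $\mathcal N(\sqrt2\,\mathbf 1\{\lambda=A\},1)$.

By Theorem 6, after $n$ queries of $A$ any emulator has $\sum_{a\in A}\mathbb E_\theta N_a\ge n$. Start with $A_K=\{1,\dots,K\}$. For $k=K,\dots,1$, query $A_k$ exactly $n$ times, and form $A_{k-1}$ by removing an arm whose expected count is at least $n/k$. This defines a fixed sequence of $Kn$ queries. Counts never decrease, so $\mathbb E_\theta\tau\ge n\sum_k1/k$.

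The arm in $A_1$ belongs to every $A_k$, so $\varphi_\theta(z)=n$. By (9), $\mathrm{OPT}_\theta\le n+C\sqrt n$. ∎

### D.3 Proof of Proposition 12

In state $0$, the walks $Z_{01}$ and $Z_{02}$ have drift $1$. Their difference $D_t$ is a random walk with $\mathcal N(0,2)$ steps, so $\mathbb E_0|D_n|=2\sqrt{n/\pi}$. For the first target,
$$\Phi_0\ge\mathbb E_0\max(Z_{01}(n),Z_{02}(n))=n+\tfrac12\mathbb E_0|D_n|=n+\sqrt{n/\pi}.$$

For the second target, $L:=L_{01}(Y)=L_{02}(Y)$ has law $\mathcal N(n,2n)$. Thus $\Phi_0=\mathbb E_0L_+\le n+\mathbb E_0e^{-L}=n+1$. All target divergences are at most $1$, so one pull per query is a covering rule.

Consider a simulator with $\mathbb E_0\tau\le n+\sqrt n$, since otherwise there is nothing to prove. Lemma 2 gives $\tau\ge L-W$ with $\mathbb E_0W=O(\sqrt n)$. Hence $\mathbb E_0(n-\tau)_+=O(\sqrt n)$, and so $\mathbb E_0|\tau-n|=O(\sqrt n)$.

Continue the walk $D$ after time $\tau$ with extra samples. Then $\mathbb E_0(D_\tau-D_n)^2=2\,\mathbb E_0|\tau-n|$, which gives
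$$\mathbb E_0|D_\tau|\ge2\sqrt{n/\pi}-O(n^{1/4}).$$
Finally, (7) and Wald's equation give
$$n-2\le\mathbb E_0\min\big(Z_{01}(\tau),Z_{02}(\tau)\big)=\mathbb E_0\tau-\tfrac12\mathbb E_0|D_\tau|.$$
The last two displays prove the claim. ∎
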